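# Proximal Point Algorithms of Halpern's Type with Convex Kernels in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman proximal point algorithm of Halpern's type for a monotone operator in an arbitrary Banach space. The kernel is any proper lower semicontinuous convex function, and the solutions may lie on the boundary of its domain. Suppose that the weights $\alpha_n$ tend to zero and have a divergent sum, and that their ratios to the step sizes tend to zero and increase at a relative rate of at most $\theta\alpha_n$, where $\theta<1$. If the domain of the kernel contains a solution and the Bregman distance from the anchor has weakly compact sublevel sets, then every trajectory converges in Bregman distance to the projection of the anchor onto the solution set. It converges in norm if the kernel is uniformly convex at that point. Compactness can be replaced by a duality condition, which is also necessary for trajectories started at the anchor. The restriction $\theta<1$ is sharp, even for step sizes tending to infinity. For interior solutions we allow further parameters, and so extend the strong convergence theorem of Kohsaka and Takahashi and its later refinements. An application to variational inequalities in $L^1$ is given.

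*Mathematics Subject Classification.* Primary 47H05, 47J25.

*Key words and phrases.* Bregman distance, entropy, monotone operator, nonreflexive Banach space, proximal point algorithm, variational inequality.

## 1. Introduction

Let $T$ be a maximal monotone operator in a Hilbert space with $T^{-1}0\neq\emptyset$. The *proximal point algorithm* of Martinet [15] and Rockafellar [21] is the iteration

$$x_{n+1}=(I+r_nT)^{-1}x_n\quad(n=1,2,\dots).\tag{1}$$

It converges weakly to a zero of $T$ if $\liminf_n r_n>0$, but it need not converge strongly [9]. Kamimura and Takahashi [10] obtained strong convergence by averaging each step with a fixed point of the space, called the *anchor*.

In 2005, Kohsaka and Takahashi [12] carried this method to reflexive Banach spaces in the form

$$x_{n+1}=\nabla g^*\big(\alpha_n\nabla g(u)+(1-\alpha_n)\nabla g(J_{r_n}x_n)\big)\quad(n=1,2,\dots),\tag{2}$$

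where $x_1=u$ and $J_r=(\nabla g+rT)^{-1}\nabla g$. Their kernel $g$ is real-valued, Gâteaux differentiable and strongly coercive, and it is bounded and uniformly convex on bounded sets. They proved [12, Theorem 4.1] that $\{x_n\}$ converges strongly to the Bregman projection of $u$ onto $T^{-1}0$ if $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $r_n\to\infty$.

The condition $r_n\to\infty$ was later weakened to $\liminf_nr_n>0$, at the price of a uniform differentiability assumption. See Nilsrakoo and Saejung [17] and Aoyama, Kimura and Kohsaka [1] for the squared norm, Suantai, Cho and Cholamjiak [23] for general kernels, and Pischke and Kohlenbach [19] for quantitative versions. All these results concern reflexive spaces and kernels that are finite everywhere. They therefore exclude the entropy, whose natural space is $L^1$ and whose domain in general has the solutions on its boundary.

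The iteration (2) is also a Tikhonov regularization with parameter

$$\varepsilon_n=\alpha_n/r_{n+1}.$$

In Hilbert spaces such methods were studied by Bruck [5] and Lehdili and Moudafi [13] for slowly varying parameters. Cominetti, Peypouquet and Sorin [6] treated the corresponding flow for parameters of bounded variation, and showed that some such regularity is needed. For the entropy, Sokota et al. [22] proved convergence to the solution of a finite-dimensional problem with fixed regularization. Bayraktar et al. [3] recently used a vanishing entropic penalty to select solutions of measure-valued variational inequalities.

In this paper we remove the assumptions on the space and the kernel. Let $E$ be any Banach space, let $g:E\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, and let $u^*\in\partial g(u)$. We consider

$$y_n^*\in\partial g(y_n),\qquad x_n^*\in y_n^*+r_nTy_n,\qquad x_{n+1}^*=\alpha_nu^*+(1-\alpha_n)y_n^*.\tag{3}$$

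In the setting of [12], this is (2) with $x_n^*=\nabla g(x_n)$. Assume that $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\varepsilon_n\to0$ and, for some $\theta<1$,

$$\varepsilon_n-\varepsilon_{n-1}\le\theta\alpha_n\varepsilon_n\quad\text{for all large }n.\tag{4}$$

Condition (4) holds, for instance, if $\{\varepsilon_n\}$ is nonincreasing. We prove that every trajectory of (3) converges in Bregman distance to any *regular* solution, that is, a solution at which the projection problem has no duality gap (Theorem 4.1). For trajectories started at the anchor, regularity is necessary even for weak convergence of $\{y_n\}$ to a solution (Theorem 4.2). The projection is always regular when the Bregman distance from $u$ has weakly compact sublevel sets (Lemma 3.3).

Condition (4) is sharp. For every admissible $\{\alpha_n\}\subset(0,1)$, convergence can fail with $\theta=1$ and $r_n\to\infty$ (Theorem 5.1). In particular, the parameter conditions of [12] do not suffice for boundary solutions. If some solution is interior to the domain of $g$, they do suffice. If $g$ is moreover uniformly convex on bounded sets, then $\liminf_nr_n>0$ suffices, with no smoothness assumption. Kernels that are infinite at every solution are not treated here.

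The main device is a Lyapunov function. To the Bregman distance from the solution we add $\varepsilon_n$ times a combination of the Bregman distances from finitely many points in the domain of $T$. Testing against the graph of $T$ is familiar from ergodic theorems [18], and the underlying one-step identity is of the kind used in dual averaging [16]. Carrying subgradients along the iteration follows Kiwiel [11].

Sections 2 and 3 contain the definitions and lemmas. The convergence theorems are proved in Section 4 and the counterexamples in Section 5. Section 6 deals with variational inequalities, and Section 7 with the solvability of each step.

## 2. Preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$, and $g:E\to(-\infty,\infty]$ is a proper lower semicontinuous convex function. We write $\operatorname{dom}g$, $\partial g$ and $g^*$ for its domain, subdifferential and conjugate. Put

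$$V(w,x^*)=g(w)-\langle w,x^*\rangle+g^*(x^*).$$

Then $V$ is nonnegative and convex in each variable, and $V(w,x^*)=0$ if and only if $x^*\in\partial g(w)$. If $x^*\in\partial g(x)$, then $V(w,x^*)$ is the *Bregman distance* $D(w,x)=g(w)-g(x)-\langle w-x,x^*\rangle$.

For $v,w\in\operatorname{dom}g$, let $\Delta(v,w)=g(v)+g(w)-2g((v+w)/2)$. If $v^*\in\partial g(v)$, then

$$\Delta(v,w)=V(w,v^*)-2V\big((v+w)/2,v^*\big)\le V(w,v^*).\tag{5}$$

For $U\subset\operatorname{dom}g$ and $t>0$, put

$$\omega(U,t)=\inf\{\Delta(v,w):v\in U,\ w\in\operatorname{dom}g,\ \|v-w\|\ge t\}.$$

We call $g$ *uniformly convex at* $z$ if $\omega(\{z\},t)>0$ for all $t>0$. We call it *uniformly convex on bounded sets* if $\omega(U,t)>0$ for all bounded $U$ and all $t>0$. Since $\Delta(v,v+sh)$ is nondecreasing in $s\geq0$, it is enough to take $\|v-w\|=t$ in the infimum. Hence functions that are uniformly convex on bounded sets in the sense of [12, 25] have this property.

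We fix a monotone operator $T\subset E\times E^*$, not necessarily maximal, and an anchor $u$ with $u^*\in\partial g(u)$. We put $f=V(\cdot,u^*)$, so that $f\ge0=f(u)$. The *solution set* is

$$Z=\{z\in\operatorname{dom}g:\langle z-w,w^*\rangle\le0\text{ for all }(w,w^*)\in T\text{ with }w\in\operatorname{dom}g\}.$$

If $T$ is maximal monotone and its domain lies in $\operatorname{dom}g$, then $Z=T^{-1}0\cap\operatorname{dom}g$.

Suppose instead that $C$ is the closure of $\operatorname{dom}g$ and that $T=A:C\to E^*$ is *hemicontinuous*, that is, weak* continuous along segments. Then $Z=VI(C,A)\cap\operatorname{dom}g$, where

$$VI(C,A)=\{z\in C:\langle w-z,Az\rangle\ge0\text{ for all }w\in C\}.$$

One inclusion follows from monotonicity. For the other, let $z\in Z$ and $w\in\operatorname{dom}g$, test with $z+t(w-z)$, let $t\downarrow0$, and use the density of $\operatorname{dom}g$ in $C$.

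A *test function* is a finite sum

$$\ell(y)=\sum_i\lambda_i\langle y-w_i,w_i^*\rangle,\qquad\lambda_i\ge0,\quad(w_i,w_i^*)\in T,\quad w_i\in\operatorname{dom}g.\tag{6}$$

**Definition 2.1.** A point $z\in Z$ is a *regular solution* if for each $\delta>0$ there is a test function $\ell$ such that $f+\ell\ge f(z)-\delta$ on $E$.

Test functions are nonpositive on $Z$. Hence a regular solution minimizes $f$ on $Z$, that is, it is a *Bregman projection* of $u$ onto $Z$.

Let $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$. A *trajectory* is a sequence $\{(x_n^*,y_n,y_n^*)\}_{n\ge1}$ satisfying (3). For a trajectory we put

$$a_n=(x_n^*-y_n^*)/r_n\in Ty_n,\qquad d_n=(1-\alpha_n)V(y_{n+1},y_n^*)\ge0.$$

We say that it *starts at the anchor* if $x_1^*=u^*$. In this case we also put $\alpha_0=1$ and $y_0^*=u^*$. The symbol $x_n$ denotes any point with $x_n^*\in\partial g(x_n)$, when there is one.

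The next lemma follows from Xu [24, Lemma 2.5], applied to $\max\{L_n-c,0\}$.

**Lemma 2.2.** *Let $L_n,\gamma_n,c\ge0$ and $\beta_n\in[0,1]$ satisfy $\sum_n\beta_n=\infty$ and $\sum_n\gamma_n<\infty$. If $L_{n+1}\le(1-\beta_n)L_n+\beta_nc+\gamma_n$ for all large $n$, then $\limsup_nL_n\le c$.*

## 3. Lemmas

We begin with an identity for one step of the algorithm.

**Lemma 3.1.** *For every trajectory, every $w\in\operatorname{dom}g$ and every $n\ge1$,*

$$\begin{aligned}V(w,y_{n+1}^*)+d_n={}&(1-\alpha_n)V(w,y_n^*)+\alpha_n\big(f(w)-f(y_{n+1})\big)\\&+r_{n+1}\langle w-y_{n+1},a_{n+1}\rangle.\end{aligned}\tag{7}$$

*If the trajectory starts at the anchor, then (7) also holds for $n=0$.*

*Proof.* We have $y_{n+1}^*=\alpha_nu^*+(1-\alpha_n)y_n^*-r_{n+1}a_{n+1}$, and $g^*$ is finite at $u^*$, $y_n^*$ and $y_{n+1}^*$. Therefore

$$V(w,y_{n+1}^*)-(1-\alpha_n)V(w,y_n^*)-\alpha_nf(w)-r_{n+1}\langle w,a_{n+1}\rangle$$

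does not depend on $w\in\operatorname{dom}g$. Evaluating it at $w=y_{n+1}$, where $V(y_{n+1},y_{n+1}^*)=0$, gives (7). ∎

**Lemma 3.2.** *Let a trajectory be given, let $z\in Z$, and let $\ell$ be as in (6). Put*

$$s_n=V(z,y_n^*),\qquad\Phi_n=\sum_i\lambda_iV(w_i,y_n^*),\qquad M=\sum_i\lambda_if(w_i).$$

*Then*

$$s_{n+1}+d_n\le(1-\alpha_n)s_n+\alpha_n\big(f(z)-f(y_{n+1})\big),\tag{8}$$

$$\Phi_{n+1}+r_{n+1}\ell(y_{n+1})\le(1-\alpha_n)\Phi_n+M\alpha_n.\tag{9}$$

*The sequence $\{s_n\}$ is bounded, and $s_n\le f(z)$ if the trajectory starts at the anchor. If $Z$ meets the interior of $\operatorname{dom}g$, then $\{\Phi_n\}$ is also bounded.*

*Proof.* Since $\langle z-y_{n+1},a_{n+1}\rangle\le0$, (7) gives (8). The bounds on $s_n$ follow by induction. By monotonicity,

$$\langle w_i-y_{n+1},a_{n+1}\rangle\le-\langle y_{n+1}-w_i,w_i^*\rangle.$$

Apply (7) with $w=w_i$, multiply by $\lambda_i$ and add. Since $d_n\ge0$ and $f\ge0$, we obtain (9).

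Let $z_0\in Z$ be interior to $\operatorname{dom}g$. Then $g$ is continuous at $z_0$, so $g\le c$ on a closed ball with center $z_0$ and some radius $\eta>0$. It follows that

$$V(z_0,y^*)\ge\eta\|y^*\|+g(z_0)-c\quad(y^*\in E^*).$$

As $\{V(z_0,y_n^*)\}$ is bounded, so is $\{y_n^*\}$. Hence

$$V(w_i,y_n^*)=V(z_0,y_n^*)+g(w_i)-g(z_0)-\langle w_i-z_0,y_n^*\rangle$$

is bounded for each $i$. ∎

The following lemma produces regular solutions. Its main case is the weak topology.

**Lemma 3.3.** *Suppose that $Z\ne\emptyset$. Suppose also that the sublevel sets of $f$ are compact in a Hausdorff topology for which each element of the range of $T$ is continuous. Then $f$ attains its minimum on $Z$, and every minimizer is a regular solution.*

*Proof.* The set $Z$ meets each sublevel set of $f$ in a compact set, so the minimum $m$ is attained. Let $c<m$. We must find a test function $\ell$ with $f+\ell\ge c$. If $c<0$, take $\ell=0$.

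Let $c\ge0$. The compact set $\{f\le c\}$ does not meet $Z$. Hence there are finitely many test functions $\ell_1,\dots,\ell_k$ with $\max_i\ell_i>0$ on this set. Let $Q$ be the set of all $(t_0,\dots,t_k)\in\mathbb R^{k+1}$ for which some $y\in E$ satisfies

$$f(y)-c\le t_0,\qquad\ell_i(y)\le t_i\quad(1\le i\le k).$$

The set $Q$ is nonempty and convex, and $0\notin Q$. It is closed by the compactness assumption. So there are $\mu_0,\dots,\mu_k$ and $\gamma>0$ with $\sum_i\mu_it_i\ge\gamma$ on $Q$. Each $\mu_i$ is nonnegative, since $Q+[0,\infty)^{k+1}=Q$.

Put $\mu=\mu_0+\gamma/(1+c)>0$. Since $f-c\ge-c$, on $\operatorname{dom}g$ we have

$$\mu(f-c)+\sum_{i=1}^k\mu_i\ell_i\ge\gamma-\frac{\gamma c}{1+c}>0.$$

Thus $\ell=\mu^{-1}\sum_{i=1}^k\mu_i\ell_i$ has the required property. ∎

## 4. Strongly Convergent Proximal-Type Algorithm

We are ready to prove the main theorem.

**Theorem 4.1.** *Let $E$ be a Banach space, let $g$ be a proper lower semicontinuous convex function on $E$, let $T\subset E\times E^*$ be monotone, and let $z$ be a regular solution. Let $\{\alpha_n\}\subset[0,1]$, $\{r_n\}\subset(0,\infty)$ and $\varepsilon_n=\alpha_n/r_{n+1}$ satisfy*

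$$\lim_n\alpha_n=0,\qquad\sum_n\alpha_n=\infty,\qquad\lim_n\varepsilon_n=0.\tag{10}$$

*Assume one of the following:*

- **(A)** *(4) holds for some $\theta\in[0,1)$;*
- **(B)** *$Z$ meets the interior of $\operatorname{dom}g$, and $\sum_n\max\{\varepsilon_n-\varepsilon_{n-1}-\eta\alpha_n,0\}<\infty$ for each $\eta>0$;*
- **(C)** *$Z$ meets the interior of $\operatorname{dom}g$, $\liminf_nr_n>0$, and $g$ is uniformly convex on bounded sets.*

*Then every trajectory of (3) satisfies*

$$\lim_nV(z,x_n^*)=\lim_nV(z,y_n^*)=0.$$

*If $g$ is uniformly convex at $z$, then $\{y_n\}$ converges strongly to $z$, and so does every sequence $\{x_n\}$ with $x_n^*\in\partial g(x_n)$.*

The parameter condition in (B) holds if $r_n\to\infty$, because $\varepsilon_n-\varepsilon_{n-1}\le\alpha_n/r_{n+1}$. It also holds if $\sum_n|\varepsilon_n-\varepsilon_{n-1}|<\infty$.

*Proof.* Put $m=f(z)$ and fix $\delta>0$. Choose a test function $\ell$ with

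$$m-f(y)\le\delta+\ell(y)\quad(y\in\operatorname{dom}g),\tag{11}$$

and define $s_n$, $\Phi_n$ and $M$ as in Lemma 3.2. By (8) and (11),

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\delta+\alpha_n\ell(y_{n+1}).$$

Add $\varepsilon_n$ times (9). Since $\varepsilon_nr_{n+1}=\alpha_n$, the terms containing $\ell$ cancel. Writing $L_n=s_n+\varepsilon_{n-1}\Phi_n$, we obtain

$$L_{n+1}\le(1-\alpha_n)(s_n+\varepsilon_n\Phi_n)+2\alpha_n\delta\tag{12}$$

for all $n$ so large that $M\varepsilon_n\le\delta$.

*Case (A).* For large $n$ we have $(1-\theta\alpha_n)\varepsilon_n\le\varepsilon_{n-1}$. Put $\beta_n=(1-\theta)\alpha_n$. Since $1-\alpha_n\le(1-\beta_n)(1-\theta\alpha_n)$, it follows that $(1-\alpha_n)\varepsilon_n\le(1-\beta_n)\varepsilon_{n-1}$. Thus (12) gives

$$L_{n+1}\le(1-\beta_n)L_n+2\alpha_n\delta.$$

By Lemma 2.2, $\limsup_ns_n\le2\delta/(1-\theta)$.

*Case (B).* By Lemma 3.2, $\bar\Phi=1+\sup_n\Phi_n$ is finite. Put

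$$\gamma_n=\max\{\bar\Phi(\varepsilon_n-\varepsilon_{n-1})-\delta\alpha_n,0\}.$$

Then $\sum_n\gamma_n<\infty$, and (12) gives $L_{n+1}\le(1-\alpha_n)L_n+3\alpha_n\delta+\gamma_n$. By Lemma 2.2, $\limsup_ns_n\le3\delta$.

*Case (C).* As in the method of Maingé [14], we distinguish the steps according to whether a direct estimate is available. We then group the remaining steps into blocks of fixed length.

Let $\bar\Phi$ be as above, and put $S=\sup_ns_n$ and $r=\inf_nr_n>0$. Let $\Lambda$ be a Lipschitz constant of $\ell$. By (5), $f\ge\omega(\{u\},1)>0$ on the unit sphere about $u$. As $f$ is convex and $f(u)=0$, there is $\rho$ such that $f(y)\le m$ implies $\|y\|\le\rho$.

Choose $K\in\mathbb N$, $t\in(0,1]$ and $\gamma>0$, in this order, so that

$$\frac{Kr\delta}2>\bar\Phi+1,\qquad\Lambda Kt\le\frac\delta2,\qquad\gamma\le\omega\big(\{v\in\operatorname{dom}g:\|v\|\le\rho+K\},t\big).$$

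Put $\sigma_n=\sum_{k=n}^{n+K}\alpha_k$. Take $n_1$ such that for all $n\ge n_1$,

$$\sigma_n\le\tfrac12,\qquad M\sigma_n\le1,\qquad(m+S)\sigma_n\le\gamma/2.$$

Let $h_n=\max\{s_n-2\delta,0\}$. We claim that for each $n\ge n_1$ there is $n'\in\{n+1,n+K+1\}$ with

$$h_{n'}\le h_n\prod_{k=n}^{n'-1}(1-\alpha_k).\tag{13}$$

If $f(y_{n+1})\ge m-2\delta$, then (8) gives (13) with $n'=n+1$.

Otherwise $\|y_{n+1}\|\le\rho$, and $\ell(y_{n+1})>\delta$ by (11). Suppose that $d_k<\gamma/2$ for all $k=n+1,\dots,n+K$. By (5), $\Delta(y_k,y_{k+1})\le2d_k<\gamma$ for these $k$. By induction, $\|y_k\|\le\rho+K$ and $\|y_{k+1}-y_k\|<t$ for these $k$. Hence $\ell(y_{k+1})\ge\delta/2$ for $k=n,\dots,n+K$. Summing (9) over this range gives

$$Kr\delta/2\le\Phi_n+M\sigma_n\le\bar\Phi+1,$$

which is a contradiction. So $d_k\ge\gamma/2$ for some $k$ in the range. Summing (8), we get

$$s_{n+K+1}\le s_n-\gamma/2+m\sigma_n\le s_n-S\sigma_n.$$

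Since $h_n\le S$, this gives $h_{n+K+1}\le(1-\sigma_n)h_n$. As $1-\sigma_n\le\prod_{k=n}^{n+K}(1-\alpha_k)$, the claim follows.

Iterating (13), we obtain indices $n_1<n_2<\cdots$ with $n_{i+1}-n_i\le K+1$. Since $\sum_n\alpha_n=\infty$, we have $h_{n_i}\to0$. Moreover $s_{n+1}\le s_n+m\alpha_n$ and $\alpha_n\to0$. Therefore $\limsup_ns_n\le2\delta$.

In each case $\delta>0$ was arbitrary, so $s_n\to0$. By convexity,

$$V(z,x_{n+1}^*)\le\alpha_nm+(1-\alpha_n)s_n\to0.$$

Finally, (5) gives $\Delta(z,y_n)\to0$ and $\Delta(z,x_n)\to0$. This proves the last assertion. ∎

We next show that regularity cannot be replaced by a weaker hypothesis.

**Theorem 4.2.** *Suppose that $\sum_n\alpha_n=\infty$ and that a trajectory starts at the anchor. If $\{y_n\}$ converges weakly to $z\in Z$, then $z$ is a regular solution.*

*Consequently, assume (10) and one of (A), (B), (C), and let $g$ be uniformly convex at $z\in Z$. For a trajectory starting at the anchor, the following are equivalent:*

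1. *$z$ is regular;*
2. *$\{y_n\}$ converges strongly to $z$;*
3. *$\{y_n\}$ converges weakly to $z$.*

*Proof.* Put $\ell_0=0$ and $m_0=0$. For $n\ge0$ define

$$\begin{aligned}\ell_{n+1}&=(1-\alpha_n)\ell_n+r_{n+1}\langle\,\cdot-y_{n+1},a_{n+1}\rangle,\\ m_{n+1}&=(1-\alpha_n)m_n+\alpha_nf(y_{n+1}).\end{aligned}$$

Each $\ell_n$ is a test function. By (7) and induction,

$$0\le V(w,y_n^*)\le f(w)+\ell_n(w)-m_n\quad(w\in\operatorname{dom}g).$$

Since $f$ is weakly lower semicontinuous, $\liminf_nf(y_n)\ge f(z)$. Lemma 2.2, applied to $\max\{f(z)-m_n,0\}$, gives $\liminf_nm_n\ge f(z)$. Hence $z$ is regular. The equivalence now follows from Theorem 4.1. ∎

A Bregman projection need not be regular. On $E=\ell^1$, take $g=\|\cdot\|_1^2+\|\cdot\|_2^2$, $u=0$, $u^*=0$ and $T=\nabla\varphi$, where

$$\varphi(y)=\Big(\sum_iy_i-1\Big)^2+\sum_{i\ge2}2^{-i}y_i^2.$$

Then $Z=\{e_1\}$ and $f(e_1)=2$. Every test function is bounded above by a multiple of $\varphi$. At the points $(e_1+e_i)/2$, $i\ge2$, we have $f=3/2$ and $\varphi\to0$. So $e_1$ is not regular.

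Combining Theorem 4.1 with Lemma 3.3 gives the following.

**Corollary 4.3.** *Suppose that $Z\neq\emptyset$ and that $f$ has weakly compact sublevel sets. Then $u$ has a Bregman projection $z$ onto $Z$. Under (10) and one of (A), (B), (C), the conclusions of Theorem 4.1 hold for every such $z$.*

Compactness can be dispensed with if the limit is allowed to lie in the bidual.

**Corollary 4.4.** *Suppose that $Z\ne\emptyset$, that $f$ has bounded sublevel sets, and that (10) and (A) hold. Then $f^{**}$ has a minimizer $z$ on the set*

$$\{x\in\operatorname{dom}g^{**}:\langle w^*,x-w\rangle\le0\text{ for all }(w,w^*)\in T\text{ with }w\in\operatorname{dom}g\}\subset E^{**},$$

*and every trajectory satisfies $g^{**}(z)-\langle x_n^*,z\rangle+g^*(x_n^*)\to0$.*

*Proof.* We have $g^{**}=g$ on $E$, $\partial g\subset\partial g^{**}$ and $(g^{**})^*=g^*$ on $E^*$. So each trajectory is also a trajectory for $g^{**}$ and $T$ in $E^{**}$, and the displayed set is the corresponding solution set. By convexity, $f\ge c\|\cdot\|-c'$ for some $c,c'>0$, and the same bound holds for $f^{**}$. Hence the sublevel sets of $f^{**}$ are weak* compact. Apply Lemma 3.3 with the weak* topology, and then Theorem 4.1. ∎

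We now return to the iteration (2). Recall that $g$ is *strongly coercive* if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Corollary 4.5.** *Let $E$ be reflexive and let $T$ be maximal monotone with $T^{-1}0\ne\emptyset$. Let $g:E\to\mathbb R$ be continuous, strictly convex, Gâteaux differentiable and strongly coercive. Let $u,x_1\in E$, and let $Pu$ be the Bregman projection of $u$ onto $T^{-1}0$. Suppose that $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and that one of the following holds:*

1. *$r_n\to\infty$;*
2. *$\varepsilon_n\to0$ and (4) holds for some $\theta\in[0,1)$;*
3. *$\liminf_nr_n>0$ and $g$ is uniformly convex on bounded sets.*

*Then (2), with $\nabla g^*=(\nabla g)^{-1}$, is well defined and $D(Pu,x_n)\to0$. If $g$ is uniformly convex at $Pu$, then $x_n\to Pu$ strongly.*

*Proof.* In a reflexive space, the sum of two maximal monotone operators is maximal if one of them is defined everywhere [20]. Also, a maximal monotone operator is onto if its inverse is bounded on bounded sets [2].

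Fix $(q,q^*)\in T$. If $x^*\in\nabla g(y)+rTy$, then

$$\langle y-q,x^*\rangle\ge g(y)-g(q)+r\langle y-q,q^*\rangle.$$

By strong coercivity, $y$ stays bounded when $x^*$ does. Thus $\nabla g+rT$ is onto, and so is $\nabla g$ (take $T=0$). Their inverses are single-valued by strict convexity.

Hence (2) is well defined and yields a trajectory of (3). Here $Z=T^{-1}0$, and the sublevel sets of $f$ are weakly compact. Apply Corollary 4.3. ∎

The first case contains [12, Theorem 4.1]. The third contains the results of [1, 17, 23] on the iteration (2), without their uniform differentiability assumptions.

## 5. Sharpness of the Conditions

The first theorem of this section shows that $\theta=1$ is not allowed in (A). It also shows that the interior solution cannot be omitted from (B) or (C).

**Theorem 5.1.** *Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Let $E$ be the Hilbert space $\mathbb R\times\ell^2$ and put*

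$$C=\{(\xi,\kappa)\in E:0\le\kappa_i\le1\text{ for all }i\}.$$

*Let $g=\|\cdot\|^2/2$ on $C$ and $g=\infty$ elsewhere, and let $u=u^*=(-1,0)$. Then there are a continuous affine monotone operator $T$ and a sequence $\{r_n\}$ with the following properties:*

1. *$r_n\to\infty$, and (4) holds with $\theta=1$;*
2. *$Z=[0,\infty)\times\{0\}$;*
3. *for the trajectory starting at the anchor, the first coordinate of $x_n$ is at most $-1/2$ for infinitely many $n$.*

*In particular, $\{x_n\}$ does not converge to a solution, even weakly.*

*Proof.* Put $\Gamma_1=1$ and $\Gamma_{n+1}=\Gamma_n/(1-\alpha_n)$, so that $\Gamma_n\uparrow\infty$. We define indices $1=N_1<M_1<N_2<M_2<\cdots$ as follows. Given $N_j$, choose $M_j$ such that

$$\sum_{n=N_j}^{M_j-1}\alpha_n\ge2^{j+6}\qquad\text{and}\qquad\alpha_n\le1/8\quad(n\ge M_j).$$

Let $N_{j+1}$ be the first index with $\Gamma_{N_{j+1}}\ge7\Gamma_{M_j}$. Then $\Gamma_{N_{j+1}}\le8\Gamma_{M_j}$.

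Choose $\tau_j>0$ such that $\tau_{j+1}\le\tau_j/2$ and $64j\tau_j\le\alpha_n$ for $N_j\le n<N_{j+1}$. Put $r_1=1$ and

$$\varepsilon_n=8\tau_j\Gamma_{n+1}/\Gamma_{M_j},\qquad r_{n+1}=\alpha_n/\varepsilon_n\qquad(N_j\le n<N_{j+1}).$$

In this range $\varepsilon_n\le64\tau_j$, so $r_{n+1}\ge j$. We have $\varepsilon_n-\varepsilon_{n-1}=\alpha_n\varepsilon_n$ for $N_j<n<N_{j+1}$. For $j\ge2$ we have $\varepsilon_{N_j}\le8\tau_j\le\varepsilon_{N_j-1}$. This proves the first property.

Define

$$T(\xi,\kappa)=\Big(-\sum_i\tau_i\kappa_i,\ \big(\tau_i(\xi+2^{-i})\big)_{i\ge1}\Big).$$

The linear part of $T$ is bounded and skew, so $T$ is monotone. A point $(\xi,\kappa)\in C$ lies in $Z=VI(C,T)$ if and only if $\kappa=0$ and $\xi+2^{-i}\ge0$ for all $i$. This proves the second property.

The trajectory exists and is unique by Lemma 7.1. The points $x_n$ and $y_n$ are the metric projections of $x_n^*$ and $y_n^*$ onto $C$. Thus we can write

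$$y_n^*=(\xi_n,(q_{n,i})_i),\qquad y_n=(\xi_n,(\kappa_{n,i})_i),$$

where $\kappa_{n,i}$ is the point of $[0,1]$ nearest to $q_{n,i}$. Lemma 3.2 with $z=0$ gives $g^*(y_n^*)\le1/2$. Testing the definition of $g^*$ at $(1,0)$ and at $(0,e_j)$, we obtain

$$\xi_n\le1,\qquad q_{n,j}\le1\qquad\text{for all }n,j.\tag{14}$$

Put $b_k=\Gamma_kr_k$ and $B_n=\sum_{k\le n}b_k$. By (3) and induction, $\Gamma_ny_n^*=\Gamma_nu^*-\sum_{k\le n}b_kTy_k$. Therefore

$$\frac{q_{n,i}}{\tau_i}=-\frac1{\Gamma_n}\sum_{k\le n}b_k(\xi_k+2^{-i}).$$

For $i<j$, this and (14) give

$$\frac{q_{n,i}}{\tau_i}=\frac{q_{n,j}}{\tau_j}-(2^{-i}-2^{-j})\frac{B_n}{\Gamma_n}\le\frac1{\tau_j}-\frac{B_n}{2^j\Gamma_n}.\tag{15}$$

For $N_j\le k<N_{j+1}$ we have $b_{k+1}=\alpha_k\Gamma_{M_j}/(8\tau_j)$. Now let $M_j\le n<N_{j+1}$. By the choice of $M_j$,

$$\tau_jB_{n+1}\ge\tau_jB_{M_j}\ge2^{j+3}\Gamma_{M_j}\ge2^j\Gamma_{n+1}.$$

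By (15), $\kappa_{n+1,i}=0$ for all $i<j$. Hence $\sum_i\tau_i\kappa_{n+1,i}\le2\tau_j$. Since also $\varepsilon_n\ge8\tau_j$, we get

$$\xi_{n+1}=(1-\alpha_n)\xi_n-\alpha_n+r_{n+1}\sum_i\tau_i\kappa_{n+1,i}\le(1-\alpha_n)\xi_n-\tfrac34\alpha_n.$$

Iterating this and using (14), we find

$$\xi_{N_{j+1}}+\frac34\le\frac{\Gamma_{M_j}}{\Gamma_{N_{j+1}}}\Big(\xi_{M_j}+\frac34\Big)\le\frac14.$$

The first coordinate of $x_{n+1}$ is $-\alpha_n+(1-\alpha_n)\xi_n$. It is therefore at most $-1/2$ whenever $n=N_{j+1}$. ∎

For the classical weights, we obtain an exact threshold.

**Corollary 5.2.** *Let $\alpha_n=1/(n+1)$ and $c\in\mathbb R$. The following are equivalent:*

1. *$c<2$;*
2. *whenever $nr_n\to\infty$ and $\{n^cr_n\}$ is eventually nondecreasing, we have $V(z,x_n^*)\to0$ for all $E$, $g$, $T$, $u^*$, all regular solutions $z$ and all trajectories.*

*Proof.* Here $\varepsilon_{n-1}=1/(nr_n)$. If $\{n^cr_n\}$ is eventually nondecreasing, the same is true for every larger exponent.

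Let $c<2$. We may assume $c\ge1$. Choose $\theta\in(c-1,1)$. For large $n$,

$$\varepsilon_{n-1}/\varepsilon_n\ge(1-\alpha_n)^{c-1}\ge1-\theta\alpha_n,$$

so Theorem 4.1 applies.

On the other hand, (4) with $\theta=1$ means that $\{n^2r_n\}$ is eventually nondecreasing. In Theorem 5.1 the point $0$ is regular by Lemma 3.3, and $g$ is uniformly convex at $0$. So $V(0,x_n^*)\to0$ would imply $x_n\to0$, which is false. Thus the second statement fails for $c\ge2$. ∎

Without (4), the condition $r_n\to\infty$ is insufficient already for the entropy in the plane.

**Theorem 5.3.** *Let $g(\xi,\eta)=\xi\log\xi-\xi+\eta\log\eta-\eta$ on $[0,\infty)^2$, with $g=\infty$ elsewhere. Let $T(\xi,\eta)=(-\eta,\xi-2)$ and $x_1=u=(1,1)$. Then $T^{-1}0=\{(2,0)\}$ and $Z=[2,\infty)\times\{0\}$. For every $\{\alpha_n\}\subset[0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, there is a sequence $r_n\to\infty$ for which $(1,0)$ is a cluster point of $\{x_n\}$.*

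*Proof.* The two sets are found by direct computation, and the trajectory exists by Lemma 7.1. We have $u^*=0$. Write $x_n^*=(P_n,Q_n)$ and $y_n^*=(p_n,q_n)$. Then (3) reads

$$p_n=P_n+r_ne^{q_n},\qquad q_n=Q_n-r_n(e^{p_n}-2),\qquad(P_{n+1},Q_{n+1})=(1-\alpha_n)(p_n,q_n).$$

In particular, $P_n,p_n\ge0$.

We define $\{r_n\}$ block by block. Suppose that the $j$-th block begins at the index $m$, so that $(P_m,Q_m)$ is known. If $e^{p_m}>3$, then $q_m\le Q_m-r_m$, and hence $p_m\le P_m+e^{Q_m}$. So, for every choice of $r_m$,

$$p_m\le\beta:=\max\{\log3,\ P_m+e^{Q_m}\},\qquad e^{q_m}\le\beta/r_m.$$

Choose $N>m$ such that $\pi:=\prod_{n=m}^{N-1}(1-\alpha_n)\le1/(j\beta)$, and put $r_n=j$ for $m<n\le N$. If $q_m\le0$, then $q_n\le\pi q_m+2j(N-m)$ for these $n$. Since $\pi>0$, we can take $r_m\ge j$ so large that $j\sum_{n=m+1}^Ne^{q_n}\le1/j$. Then

$$0\le p_N\le\pi\beta+1/j\le2/j,\qquad q_N\le-2\log j.$$

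The next block begins at $N+1$. Along the ends of the blocks, $x_{N+1}=(e^{(1-\alpha_N)p_N},e^{(1-\alpha_N)q_N})$ tends to $(1,0)$. ∎

## 6. Applications

We first apply Theorem 4.1 to a variational inequality. Kernels with the compactness property below were studied by Borwein and Lewis [4].

**Corollary 6.1.** *Let $E$ be a Banach space. Let $g$ be a proper lower semicontinuous strictly convex function such that $g-x^*$ has weakly compact sublevel sets for each $x^*\in E^*$. Let $C$ be the closure of $\operatorname{dom}g$, and let $A:C\to E^*$ be monotone and hemicontinuous with $VI(C,A)\cap\operatorname{dom}g\ne\emptyset$. Assume (10) and (A).*

*Then each $x_1^*\in E^*$ generates exactly one trajectory of (3) with $T=A$. It satisfies $V(z,x_n^*)\to0$, where $z$ is the unique minimizer of $f$ on $VI(C,A)$.*

*Proof.* The trajectory exists and is unique by Lemma 7.1. We have $Z=VI(C,A)\cap\operatorname{dom}g$. This set is convex, so the minimizer is unique by strict convexity. Apply Corollary 4.3. ∎

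We next consider the entropy. Let $(\Omega,\mu)$ be a probability space, and let $\mathcal P\subset L^1(\mu)$ be the set of probability densities. Put $H(p\,|\,q)=\int p\log(p/q)\,d\mu$. For a positive integrable function $h$, write $[h]=h/\int h\,d\mu$.

**Corollary 6.2.** *Let $A:\mathcal P\to L^\infty(\mu)$ be monotone and hemicontinuous. Suppose that some $p\in VI(\mathcal P,A)$ satisfies $H(p\,|\,1)<\infty$. Assume (10) and (A). Then*

$$x_1=1,\qquad y_n=\big[x_ne^{-r_nAy_n}\big],\qquad x_{n+1}=\big[y_n^{1-\alpha_n}\big]\quad(n=1,2,\dots)$$

*determines unique sequences in $\mathcal P$. Moreover,*

$$H(z\,|\,x_n)\to0\qquad\text{and}\qquad\|x_n-z\|_1\to0,$$

*where $z$ is the unique minimizer of $H(\cdot\,|\,1)$ on $VI(\mathcal P,A)$.*

*Proof.* Let $g=H(\cdot\,|\,1)$ on $\mathcal P$ and $g=\infty$ elsewhere. This function is lower semicontinuous and strictly convex, and its domain is dense in $\mathcal P$. For $\phi\in L^\infty(\mu)$, the sublevel sets of $g-\phi$ are closed, convex and uniformly integrable. They are weakly compact by the Dunford–Pettis theorem.

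For $p\in\mathcal P$ we have

$$g(p)-\int p\phi\,d\mu+\log\int e^\phi d\mu=H(p\,|\,[e^\phi]).$$

Hence $g^*(\phi)=\log\int e^\phi d\mu$ and $V(p,\phi)=H(p\,|\,[e^\phi])$. In particular, $\phi\in\partial g(p)$ if and only if $p=[e^\phi]$. So the iteration is (3) with $x_1^*=u^*=0$.

Corollary 6.1 gives $H(z\,|\,x_n)\to0$. Pinsker's inequality $\|p-q\|_1^2\le2H(p\,|\,q)$ (see [7]) gives convergence in norm. ∎

One may take $\alpha_n=1/(n+1)$ and $r_n=n^{-\gamma}$ with any $\gamma<1$, which includes constant steps. The operator $A$ need not be bounded or strictly monotone. The limit $z$ may be unbounded or vanish on a set of positive measure, and in both cases $\partial g(z)=\emptyset$.

## 7. Appendix

For completeness, we prove the existence result used in Sections 5 and 6 by the standard argument of Minty and Fan. Fan's lemma [8] reads as follows. Let $X$ be a subset of a Hausdorff topological vector space, and let $F(w)$, $w\in X$, be compact sets. If the convex hull of each finite set $\{w_1,\dots,w_k\}\subset X$ lies in $\bigcup_iF(w_i)$, then $\bigcap_{w\in X}F(w)\neq\emptyset$.

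**Lemma 7.1.** *Suppose that $g-x^*$ has weakly compact sublevel sets for each $x^*\in E^*$. Let $A:\operatorname{dom}g\to E^*$ be monotone and hemicontinuous. Then for all $x^*\in E^*$ and $r>0$ there is $y$ with $x^*-rAy\in\partial g(y)$. It is unique if $g$ is strictly convex.*

*Proof.* For $y,w\in\operatorname{dom}g$, put

$$G(y,w)=g(y)-g(w)+\langle y-w,rAw-x^*\rangle.$$

The sets $F(w)=\{y\in\operatorname{dom}g:G(y,w)\le0\}$ are weakly compact. If $y=\sum_i\lambda_iw_i$ is a convex combination, then convexity and monotonicity give

$$\sum_i\lambda_iG(y,w_i)\le\sum_i\lambda_i\langle y-w_i,rAy-x^*\rangle=0.$$

So $y\in F(w_i)$ for some $i$. By Fan's lemma, there is a point $y$ in every $F(w)$.

Let $w\in\operatorname{dom}g$ and $w_t=y+t(w-y)$, where $0<t<1$. From $G(y,w_t)\le0$ and the convexity of $g$, we get

$$g(y)-g(w)+\langle y-w,rAw_t-x^*\rangle\le0.$$

Letting $t\downarrow0$ gives $x^*-rAy\in\partial g(y)$. If $g$ is strictly convex, then $\partial g+rA$ is strictly monotone, and uniqueness follows. ∎
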